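# Minimum Age of Information in Random Access Channels with Frequent Arrivals or Short Idle Slots

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source on a random access channel knows when its own updates arrive, but the other sources can learn this only by spending channel time. For $M$ sources with Bernoulli($\theta$) arrivals and $M\theta\to\infty$, Chen, Gatsis, Hassani and Saeedi Bidokhti showed that age-based thinning attains normalized age $e/2$ over slotted ALOHA, and $1/(2C)$ over a technology of throughput $C$ such as CSMA. This work minimizes the age over all decentralized policies. Feedback is error-free, and idle slots, collisions and successes last $\beta$, $\gamma$ and $1$, where $0<\beta\le\gamma\le1$. Put $\eta=-M\ln(1-\theta)\approx M\theta$, and let $q$ solve $-\ln(1-q)-q=\beta\eta/2$. For identical sources with $\eta\ge2$, as $M\to\infty$, the minimum exceeds the centralized bound $\frac12+\frac1{2\eta^2}$ by $q/\eta$, with relative error at most $18/(\gamma\eta)$ for every $\beta$. For fixed $\gamma$ and finitely many classes of sources with fixed loads, we also find the large-$M$ minimum up to $O(\beta)$, including the exact coefficient of $\sqrt\beta$. It is approached by letting each source sleep, then be polled, and only then contend. For identical sources with $\eta>1$, thinning over CSMA is optimal to order $\sqrt\beta$ if and only if $\eta\le2/\gamma-1$.

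## I. Introduction

Remote monitoring and control depend on fresh information, and age of information (AoI) measures the time since the newest delivered update was generated. A central scheduler keeps AoI small by serving a source just after a valuable packet arrives. Decentralized sources must discover such packets through idle slots and collisions. This paper asks how much age that discovery must cost.

Chen, Gatsis, Hassani and Saeedi Bidokhti [1] proposed *thinning*, in which a source contends only if its packet would reduce the age by more than a threshold. For $M\theta\to\infty$, their main result is a normalized average AoI (NAAoI) of $e/2$ over slotted ALOHA [1, Thm. 3]. Its general form is $1/(2C)$ over a technology of throughput $C$ [1, Thm. 5]. With carrier sensing and full-length collisions, $C\approx1/(1+\sqrt{2\beta})$ [17, Sec. 4.4]. Thinning therefore stays about $\sqrt{\beta/2}$ above $\frac12$, however frequent the arrivals are.

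For sources that generate packets at will, threshold ALOHA attains $1.4169$ [2], a minislotted variant attains $0.9641$ [3], and a self-organizing variant attains $\frac12$ [4]. For random arrivals, Jiang et al. [5] analyzed round robin, which can be decentralized and attains $\frac12+\frac1\eta$. The leading constant $\frac12$ is thus known, and our subject is the excess over it.

With carrier sensing, the closest work besides [1] is the index-threshold policy of [6]. References [7], [8] optimize within families of CSMA protocols, while [9], [10] approach scheduled performance when sensing time is negligible. To our knowledge, none of these works gives a lower bound that charges every decentralized policy for its sensing time.

Our contributions are as follows (see Table I).

- We derive lower bounds for all decentralized policies. They hold even if the sender and timestamp of every delivered packet are broadcast.
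- For identical sources, large $M$ and $\eta\ge2$, Theorem 1 determines the excess over the centralized bound up to relative error $18/(\gamma\eta)$, uniformly in $\beta$. One formula covers the range from short minislots, where the excess is about $\sqrt{\beta/\eta}$, to the slotted ALOHA channel, where it is about $1/\eta$.
- For fixed loads, fixed $\gamma$ and large $M$, Theorem 2 gives the minimum up to $O(\beta)$. It drops the assumption $M\theta\to\infty$ and allows finitely many different arrival rates, a case left open in [1].
- Corollary 1 shows exactly when thinning over CSMA is optimal to order $\sqrt\beta$ for identical sources. With full-length collisions, it is suboptimal at every $\eta>1$.

**Table I. NAAoI of identical sources as $M\to\infty$, for fixed $\gamma$**

| Result | Regime | NAAoI | Converse |
|---|---|---|---|
| Thinning, ALOHA [1] | $M\theta\to\infty$ | $e/2$ | no |
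| Thinning, throughput $C$ [1] | $M\theta\to\infty$ | $1/(2C)$ | among policies of throughput $\le C$ |
| Round robin [5] | any $\eta$ | $\frac12+\frac1\eta$ | leading term as $\eta\to\infty$ |
| Theorem 1 | large $\eta$, any $\beta$ | $\frac12+\frac1{2\eta^2}+(1-O(\frac1\eta))\frac q\eta$ | all policies |
| Theorem 2 | fixed $\eta$, small $\beta$ | $J_0+\Psi+O(\beta)$, see (2) | all policies |

Several ingredients are borrowed. The genie that exposes two colliding sources is Molle's [11]. Pricing channel use follows Whittle [12], and the resulting age thresholds appear in [6], [13]. Polling by minislots goes back to [14], and tree splitting to [15]. The equation for $q$ is a reservation-price equation in the sense of Weitzman [16]. The main new step is Lemma 3, which limits how fresh the delivered packets can be for a given number of slots.

Section II presents the model and Section III the lower bounds. Section IV gives the policy and the main theorems. Section V evaluates the bounds and Section VI concludes.

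## II. System Model and Notation

There are $M$ sources. At each integer time, each source independently receives a packet with probability $\theta\in(0,1)$, which may depend on the source. At the start of a slot, a source either stays silent or sends its latest packet, possibly one already delivered.

A slot with no transmitter is *idle* and lasts $\beta$. A slot with one transmitter is a *success* and lasts $1$. Any other slot is a *collision* and lasts $\gamma$. We assume $0<\beta\le\gamma\le1$. All sources observe the slot boundaries and whether each slot was a collision. A success is *useful* if its packet had not been delivered before.

In a *decentralized policy*, a source's action depends on its index, its own arrivals so far, the past feedback, and private and common random seeds. The system parameters are known.

Let $w_i(t)$ be the age of the latest packet at source $i$, and $h_i(t)$ the age of its latest delivered packet. Both start at $0$. Define
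$$J^\pi(M)=\limsup_{t\to\infty}\frac1{M^2t}\sum_{i=1}^M\mathbb E\int_0^th_i(u)\,du,\qquad J^*(M)=\inf_\pi J^\pi(M),$$
where the infimum is over decentralized policies. For $\beta=\gamma=1$ this is the channel of [1], and $J^\pi$ is the NAAoI of [1] plus $1/(2M)$.

**Lemma 1.** *Replacing each Bernoulli($\theta$) process by a Poisson process of rate $-\ln(1-\theta)$ changes $J^*(M)$ by at most $1/M$.*

*Proof.* See Appendix A. ∎

The theorems are stated for Bernoulli arrivals. The propositions and the remaining lemmas use Poisson arrivals and measure time in units of $M$ packet lengths. A source then has arrival rate, or *load*, $\eta=-M\ln(1-\theta)$. Slots last $\beta/M$, $1/M$ or $\gamma/M$, and the NAAoI is the average of $h_i$ over time and sources. Limits in $M$ keep the loads fixed.

### A. Notation

We write $m=1/\eta$, and $W$ is an exponential variable of mean $m$. Define $q\in(0,1)$ by
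$$\Lambda(q)=\frac{\beta\eta}2,\qquad\Lambda(q)=-\ln(1-q)-q.\tag{1}$$

An *asymmetric network* has finitely many classes $c$. Class $c$ has load $1/m_c$ and contains a fraction of the sources tending to $\pi_c>0$. Put $g_c=\sqrt{m_c^2+2\nu}$, where $\nu\ge0$ is the least number for which $\sum_c\pi_c/g_c\le1$. With $Y_c=g_c-m_c+W_c$, define
$$J_0=\sum_c\pi_c\frac{g_c^2+m_c^2}{2g_c},\qquad\Psi=\sqrt{2\nu\beta}\,\sum_c\frac{\pi_c}{g_c}\,\mathbb E\sqrt{\min(\gamma\nu,\,m_cY_c)}.\tag{2}$$
Note that $J_0=\sum_c\pi_cg_c-\nu$. Appendix E shows that $J_0$ is a lower bound even for a central scheduler. For identical sources with $\eta>1$,
$$g=1,\qquad\nu=\frac{1-m^2}2,\qquad Y=1-m+W,\qquad J_0=\frac12+\frac1{2\eta^2}.$$
In statements about $\beta\to0$, implied constants depend only on $\gamma$ and the classes.

## III. Lower Bound

We give two bounds. The first is sharp for frequent arrivals and the second for short idle slots.

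**Proposition 1.** *For identical sources with $\eta>1$, every $M$ and every decentralized policy,*
$$J^\pi(M)\ge\frac12+\frac1{2\eta^2}+\Big(1-\frac{18}{\gamma\eta}\Big)^+\frac q\eta.$$

*Proof.* See Appendix D. ∎

**Proposition 2.** *In an asymmetric network, $\liminf_MJ^*(M)\ge J_0+\Psi-O(\beta)$ as $\beta\to0$.*

*Proof.* See Appendix E. ∎

Both proofs use the following setup. We credit each delivery at the start of its slot, which can only lower the age. Let $t_k$ be the start of slot $k$. Fix a horizon $H$ and consider only slots with $t_k<H$. Write $\mathsf A[X]=\mathbb E[X]/(MH)$ and $J_H=\mathsf A[\sum_i\int_0^Hh_i\,dt]$. Let $n_0,n_1,n_2$ be $\mathsf A$ applied to the numbers of idle slots, successes and collisions. As $H\to\infty$,
$$\beta n_0+n_1+\gamma n_2=1+o(1).\tag{3}$$

Following [11], call a source *exposed* in a slot if it is the only transmitter or one of the two transmitters of lowest index. The *record* of a slot lists the exposed sources and, for a success, the timestamp of the packet. Let $\mathcal F_k$ be generated by the common seed and the records before slot $k$. It determines the past feedback, $t_k$, and every $h_i(t_k^-)$. The lower bounds allow the sources to use all of $\mathcal F_k$.

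**Lemma 2.** *Given $\mathcal F_k$, let $p_i$ be the probability that source $i$ succeeds in slot $k$, and let $P_0,P_2$ be the probabilities of an idle slot and a collision. Then $\sum_{i<j}p_ip_j\le P_0P_2$.*

Next, suppose that a useful success earns a reward $f(w)$, where $w$ is the age of its packet. Write $\langle f\rangle_i=\mathbb Ef(W)$, with $W$ taken at the load of source $i$. The following lemma says, roughly, that offering this reward in one slot yields at most $\langle f\rangle_i$, however the policy adapts.

**Lemma 3.** *Let $\bar f$ be bounded and nonincreasing on $[0,\infty)$. Let $f_{i,k}$ be $\mathcal F_k$-measurable functions with $0\le f_{i,k}\le\bar f$. Then*
$$\mathsf A\Big[\sum_{(i,k)\ \mathrm{useful}}f_{i,k}(w_i(t_k))\Big]\le\mathsf A\Big[\sum_{(i,k)\ \mathrm{not\ exposed}}\langle f_{i,k}\rangle_i\Big]+n_1\max_i\langle\bar f\rangle_i+4\bar f(0)\,n_2+o(1).$$

*Proof.* Both lemmas are proved in Appendix B. ∎

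## IV. Decentralized Age-Based Policies

There are two ways to find a fresh packet. Polling a source in a slot of its own avoids collisions, but the packet waits for the poll. Contention removes the wait but causes collisions. Waiting is more costly when the packet offers a larger age-gain. This suggests polling a source while its age is moderate and letting it contend once its age is large.

### A. Sleeping, Polling and Contending

A *plan* consists of a sleep time $T_0\ge0$ and offsets $0=s_0<s_1<\dots<s_n$ with gaps at most $1$. We allow $n=\infty$ if the gaps are equal. Each class has one plan.

To run the plans, we cut time into short frames of length $\Delta$ and round the plans to multiples of $\Delta$. Each source keeps a *counter*, the time since the start of the frame containing its last delivery. Put $Q=\lceil\beta^{-1/2}\rceil$.

**Algorithm 1: Sleep–Poll–Contend, one frame.** All conditions are evaluated at the start of the frame.

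1. Each source whose counter equals $T_0+s_j$ for some $j\ge1$ gets a slot of its own. It transmits if it had an arrival in the last $s_j-s_{j-1}$ time units.
2. Class by class, the sources with counter above $T_0+s_n$ and an arrival in the last $\Delta$ time units contend. Each picks one of $B$ slots uniformly. Sources that collide split uniformly among $Q$ new slots, recursively.
3. All other sources stay silent. Successful sources reset their counters.

Appendix F specifies $B$, the order of the polls, and the handling of frames that overflow.

To describe one cycle of a plan, let $W$ be the time from the end of sleep to the next arrival. If $W\le s_n$, let $S$ be $W$ rounded up to the next offset. Otherwise let $S=W$. The cycle lasts $T_0+S$, and the packet sent has age $D\le S-W$. Define
$$\mu=T_0+\mathbb ES,\qquad\omega=\beta\sum_{j=1}^n\Pr(W>s_j)+\kappa\Pr(W>s_n),$$
where the last term is absent if $n=\infty$, and
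$$\gamma'=\frac{(\gamma+Q\beta)Q}{Q-1},\qquad\kappa=\sqrt{2\beta\gamma'}=\sqrt{2\beta\gamma}+O(\beta).$$
Thus $\omega$ accounts for the channel time wasted per delivery.

**Proposition 3.** *Let $\beta<1$. If the plans satisfy $\sum_c\pi_c(1+\omega_c)/\mu_c\le1$, then*
$$\limsup_{M\to\infty}J^*(M)\le\sum_c\pi_c\Big(\frac{\mu_c}2+\frac{\operatorname{Var}S_c}{2\mu_c}+\mathbb ED_c\Big).\tag{4}$$

*Proof.* See Appendix F. ∎

### B. Frequent Arrivals

**Theorem 1.** *Consider identical sources with $\eta\ge2$, and any $0<\beta\le\gamma\le1$. For every $M$,*
$$J^*(M)\ge\frac12+\frac1{2\eta^2}+\Big(1-\frac{18}{\gamma\eta}\Big)^+\frac q\eta-\frac1M.$$
*Moreover,*
$$\limsup_{M\to\infty}J^*(M)\le\frac12+\frac1{2\eta^2}+\frac q\eta.$$

*Proof.* The lower bound is Proposition 1 with Lemma 1. For $\beta<1$, the upper bound comes from polling each awake source at intervals of $\beta/2+q/\eta$. For $\beta=1$, round robin suffices. See Appendix G. ∎

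**Remark 1.** We have $q\le\min(1,\sqrt{\beta\eta})$, with asymptotic equality as $\beta\eta\to0$ or $\beta\eta\to\infty$. For fixed $\gamma$ and $1\ll\eta\ll1/\beta$, the optimal excess over $J_0$ is about $\sqrt{\beta/\eta}$. This is of smaller order than both the excess $\sqrt{\beta\gamma/2}$ of thinning and the excess $1/\eta$ of round robin. For $\eta\gg1/\beta$, no use of carrier sensing reduces the excess of round robin by more than a vanishing fraction.

**Remark 2.** The lower bound $0.88$ in [1] inserts a capacity bound for an infinite population. It does not apply to policies, such as round robin or polling, that address the sources individually.

### C. Arbitrary Loads and Asymmetric Networks

**Theorem 2.** *Fix an asymmetric network and $\gamma\in(0,1]$. As $\beta\to0$, both $\liminf_MJ^*(M)$ and $\limsup_MJ^*(M)$ equal*
$$J_0+\sqrt{2\nu\beta}\,\sum_c\frac{\pi_c}{g_c}\,\mathbb E\sqrt{\min(\gamma\nu,\,m_cY_c)}+O(\beta).$$

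*Proof.* The lower bound is Proposition 2 with Lemma 1. For the upper bound, a source sleeps until its age is about $g_c-m_c$. At age $y$ it is polled at intervals of about $\sqrt{2\nu\beta m_c/y}$, and it contends once $m_cy\ge\gamma\nu$. See Appendix H. ∎

A plan with no polls is the thinning rule of [1], run over the splitting algorithm of Step 2. Its throughput is $1/(1+\kappa)=1-\sqrt{2\beta\gamma}+O(\beta)$, the usual CSMA value.

**Corollary 1.** *Consider identical sources, fix $\eta>1$ and $\gamma$, and let $M\to\infty$. The least NAAoI among policies whose throughput is at most $C=1/(1+\kappa)$ is*
$$\frac1{2C}+\frac C{2\eta^2}=J_0+\nu\sqrt{2\beta\gamma}+O(\beta),$$
*and thinning attains it. This value is within $O(\beta)$ of the minimum over all decentralized policies if and only if $\eta\le2/\gamma-1$.*

*Proof.* The lower bound is Lemma 4(b) of Appendix C with $\epsilon=0$ and price $(C^{-2}-m^2)/2$. The couplings of Lemma 1 preserve throughput. The construction of Proposition 3 attains the bound with $n=0$ and $T_0=1/C-m$, which is the rescaled threshold of [1, Thm. 4].

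By (2), $\Psi=\nu\sqrt{2\beta\gamma}$ exactly when $mY\ge\gamma\nu$ almost surely. Otherwise its coefficient of $\sqrt\beta$ is strictly smaller. The condition reads $m(1-m)\ge\gamma(1-m^2)/2$, that is, $\eta\le2/\gamma-1$. ∎

## V. Numerical Results

Table II evaluates the large-$M$ formulas for $\gamma=1$ and $\beta=0.01$, the minislot length used in [1]. Thinning is evaluated as $\frac1{2C}+\frac C{2\eta^2}$ at the approximate throughput $C=1/(1+\sqrt{2\beta})$. No simulation is involved.

**Table II. NAAoI, rounded to four decimals**

| $\eta$ | $J_0$ | Theorem 1, lower | Theorem 1, upper | Round robin | Thinning |
|---|---|---|---|---|---|
| 10 | 0.5050 | 0.5050 | 0.5334 | 0.6000 | 0.5751 |
| 50 | 0.5002 | 0.5073 | 0.5112 | 0.5200 | 0.5709 |
| 200 | 0.5000 | 0.5038 | 0.5042 | 0.5050 | 0.5707 |

## VI. Conclusion and Future Research

We determined the leading cost of decentralization in large networks when arrivals are frequent or idle slots are short. Our bounds do not meet when $\eta$ and $\beta$ are both of order one, and that case remains open. The polling policy is analyzed with $M\to\infty$ taken first, and it relies on error-free feedback. Its finite-$M$ behavior and its robustness to sensing errors are natural next questions.

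## Appendix A: Proof of Lemma 1

Given Poisson arrivals, a source can round their times up to integers and run any Bernoulli policy. Each true timestamp is at most $1$ earlier than the rounded one.

Given Bernoulli arrivals, a source can replace an arrival at time $k$ by privately drawn Poisson points in $[k,k+1)$, conditioned to be nonempty. The result is a Poisson process, on which the source runs any Poisson policy. Each true timestamp is at most $1$ earlier than the simulated one.

In both directions each age grows by at most $1$, so the NAAoI grows by at most $1/M$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Lemma 2.** Let $\xi_i$ consist of the whole arrival process and the private seed of source $i$. We show by induction that the $\xi_i$ are independent given $\mathcal F_k$.

Given $\mathcal F_k$, the action of source $i$ is a function of $\xi_i$. The record is obtained by reading the actions in index order until two transmitters are found or the list ends, and then reading one timestamp in case of success. Each reading conditions on a function of a single $\xi_i$, so independence is preserved.

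Let $\lambda_i$ be the conditional transmission probabilities. Then $p_i=\lambda_i\prod_{l\ne i}(1-\lambda_l)$, and
$$p_ip_j=P_0\,\lambda_i\lambda_j\prod_{l\ne i,j}(1-\lambda_l).$$
Summing over $i<j$ gives $P_0$ times the probability of exactly two transmitters. ∎

**Lemma 3.** Regard the policy and the $f_{i,k}$ as defined for every sequence of records, with $0\le f_{i,k}\le\bar f$ throughout. The proof has three parts.

*Part 1: Packets exposed in a collision.* Call a useful success *direct* if it is the first exposure of its source since the packet arrived. Any other useful success carries a packet that was exposed in an earlier collision. A collision exposes two packets, so these successes contribute at most $2\bar f(0)n_2$.

*Part 2: The reward of one arrival.* Fix $i$, with load $\eta$. Condition on all seeds and on the arrivals of the other sources. For $a\in[0,H)$, the *silent continuation* from $a$ is the run that agrees with the actual run on slots starting before $a$, and in which source $i$ is silent afterwards.

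When $i$ is not exposed, the record is the same as if $i$ were silent. The two runs therefore agree up to the start of the first slot, at or after $a$, in which $i$ is exposed.

Mark the continuation by primes and set
$$\phi(a)=\max_{k:\ a\le t'_k<H}e^{-\eta(t'_k-a)}f'_{i,k}(t'_k-a),$$
with $\max\emptyset=0$. This depends only on the arrivals of $i$ before $a$.

Suppose a packet arrives at $a$. Let $k^*$ be the slot in which $i$ would next be exposed if it had no further arrival. This slot is determined by the arrivals up to $a$. The packet can have a direct success only in slot $k^*$, and only if nothing arrives in $(a,t'_{k^*}]$. Its expected direct reward, given the arrivals up to $a$, is thus at most $\phi(a)$.

The Mecke formula [18, Thm. 4.1] states that $\mathbb E\sum_{a\in\Pi}Z(a,\Pi)=\int\eta\,\mathbb EZ(a,\Pi\cup\{a\})\,da$ for a Poisson process $\Pi$ of rate $\eta$ and measurable $Z\ge0$. Hence the expected total direct reward of source $i$ is at most $\mathbb E\int_0^H\eta\,\phi(a)\,da$.

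*Part 3: A pathwise bound.* Let $a^+$ be the start of the first actual exposure of $i$ in $[a,H)$, or $H$ if there is none. Slots of the continuation that start in $[a,a^+)$ are actual slots in which $i$ is not exposed. Since $\bar f$ is nonincreasing,
$$\phi(a)\le\sum_{\substack{k:\ t_k\ge a\\ i\ \mathrm{not\ exposed}}}e^{-\eta(t_k-a)}f_{i,k}(t_k-a)+e^{-\eta(a^+-a)}\bar f(a^+-a).$$
Integrate against $\eta\,da$. Each term of the sum gives at most $\langle f_{i,k}\rangle_i$. The last term gives at most $\langle\bar f\rangle_i$ for each exposure of $i$, and once more for the endpoint $H$.

Now sum over $i$. A success has one exposure, a collision has two, and $\langle\bar f\rangle_i\le\bar f(0)$. Adding Part 1 proves the lemma. ∎

## Appendix C: Inequalities for a Single Source

Fix one source and any price $\nu>0$. Put $g_0=\sqrt{m^2+2\nu}$, $T=g_0-m$ and $L=\sqrt{m/T}$. Define
$$\rho(w)=\int_0^w(T-s)^+ds,\qquad a(h)=\min\{\sqrt{\gamma\nu},\ \sqrt{mh},\ Lh\}.$$
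The function $a$ is concave, nondecreasing and $L$-Lipschitz. For $h\ge T$ it equals $\sqrt{\min(\gamma\nu,mh)}$. Also $\rho\le T^2/2\le\nu$.

Let $N$ count the successes of the source in $[0,H)$. The sums in the next lemma run over its useful successes, with $(h,w)$ the ages just before each.

**Lemma 4.** *The following hold under any causal policy, centralized or not.*

*(a) If $g_0=1$ and $0\le z\le T^2/2$, then*
$$\mathbb E\int_0^Hh\,dt\ge H-(\nu-z)\mathbb EN-\mathbb E\sum(z-\rho(w))^+-o(H).$$

*(b) For all sufficiently small $\epsilon\ge0$,*
$$\mathbb E\int_0^Hh\,dt\ge\Big(g_0+\frac\epsilon{g_0}\mathbb Ea(T+W)-O(\epsilon^2)\Big)H-\nu\,\mathbb EN-\mathbb E\sum(\epsilon a(h)-hw)^+-o(H).$$
*The range of $\epsilon$ and the constant in $O(\epsilon^2)$ depend only on $m$, $\nu$ and $\gamma$.*

*Proof. Part 1: A value function.* Let $\psi=\epsilon a$ with $\epsilon L<m$, and let $\bar\psi(h)=\mathbb E\psi(h+W)$. Then $\bar\psi$ is concave, $m\bar\psi'=\bar\psi-\psi$, and $0\le\bar\psi'\le\epsilon L$. Consider the equations
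$$g=\tau+m+\bar\psi'(\tau),\qquad g^2=g_0^2+2\bar\psi(\tau)+\bar\psi'(\tau)^2.$$
Near $\tau=T$ they reduce to $(\tau+m)^2=g_0^2+O(\epsilon)$. By the intermediate value theorem they have a solution with $\tau=T+O(\epsilon)$. Consequently
$$g=g_0+\bar\psi(T)/g_0+O(\epsilon^2).\tag{5}$$

Define
$$V(h)=\begin{cases}gh-h^2/2,&h\le\tau,\\ \nu+\bar\psi(h)+m(h+m-g),&h\ge\tau.\end{cases}$$
At $\tau$, both pieces have value $\nu+\psi(\tau)$ and slope $m+\bar\psi'(\tau)$. So $V$ is concave and continuously differentiable, with $V'\ge m$. Thus $V-\nu-\psi$ is increasing and vanishes at $\tau$. Substitution on each piece gives
$$V'(h)+h-g=\eta\,\big(V(h)-\nu-\psi(h)\big)^+.\tag{6}$$

*Part 2: Drift.* Let $U(h,w)$ be locally Lipschitz on $0\le w\le h$, nonnegative, and at most a constant times $1+w$. Let $\dot U$ be its derivative as both ages increase at unit speed, and put
$$\mathcal D=h-g+\dot U+\eta\,[U(h,0)-U(h,w)].$$
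An arrival sends $(h,w)$ to $(h,0)$, and a success sends it to $(w,w)$. Compensating the arrivals and using $\mathbb Ew(H)\le m$, we obtain
$$\mathbb E\int_0^Hh\,dt=gH+\mathbb E\int_0^H\mathcal D\,dt+\mathbb E\sum_{\mathrm{successes}}[U(w,w)-U(h,w)]+O(1).\tag{7}$$
A success that is not useful has $h=w$, so its jump is zero.

Both choices of $U$ below satisfy $U\le V(h)$ and $U(h,0)=\min\{V(h),\nu+\psi(h)\}$. By (6), they satisfy
$$\mathcal D\ge\dot U-V'(h).\tag{8}$$

*Part 3: Proof of (a).* Take $\epsilon=0$, so that $g=1$, $\tau=T$ and $V(w)=mw+\rho(w)$. Let $U=\min\{V(h),\nu+mw\}$. On the first branch $\dot U=V'(h)$. On the second, $V(h)\ge\nu$, so $h\ge T$ and $V'(h)=m=\dot U$. Thus $\mathcal D\ge0$ by (8).

Since $\rho\le\nu$, we have $U(w,w)=V(w)$. A useful success therefore has jump at least
$$\rho(w)-\nu\ge z-\nu-(z-\rho(w))^+.$$
Any other success has jump $0\ge z-\nu$. Now apply (7).

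*Part 4: Proof of (b).* Let $r=(\psi(h)-hw)^+$ and $U=\min\{V(h),\nu+V(w)+r\}$. Again $U(w,w)=V(w)$, so a useful success has jump at least $-\nu-r$.

On the branches $U=V(h)$ and $U=\nu+V(w)$, inequality (8) and concavity give $\mathcal D\ge0$. On the remaining branch $r>0$, so $w\le\epsilon L<\tau$ for small $\epsilon$. There
$$\dot U=(g-w)+\psi'(h)-w-h\ge g-h-2w,$$
and $U(h,w)\le U(h,0)+V(w)\le U(h,0)+gw$. Hence $\mathcal D\ge-(2+\eta g)\epsilon L$ on this branch.

For $t>\epsilon L$ we have $\Pr(w(t)\le\epsilon L)\le\eta\epsilon L$. So $\mathbb E\int_0^H\mathcal D\,dt\ge-O(\epsilon^2)H-O(1)$. Equations (5) and (7) finish the proof. ∎

## Appendix D: Proof of Proposition 1

*Part 1: A bound with a free parameter.* Take $\nu=(1-m^2)/2$, so that $g_0=1$ and $T=1-m$. For $x\ge0$ put
$$z=\rho(x),\qquad\bar f=(z-\rho)^+,\qquad b=\mathbb E\bar f(W),\qquad v=z-b=\mathbb E\rho(\min(W,x)).$$

In each slot, call the source $\ell$ with the largest $p_i$ the *leader*, breaking ties by index. Since $p_i^2\le p_\ell p_i$, Lemma 2 gives
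$$\Big(\sum_{i\ne\ell}p_i\Big)^2\le2\sum_{i<j}p_ip_j\le2P_0P_2.$$
Let $n'$ be $\mathsf A$ applied to the number of successes by nonleaders. By Cauchy–Schwarz, $n'\le\sqrt{2n_0n_2}$.

Apply Lemma 3 with $f_{i,k}=\bar f$ for the leader and $f_{i,k}=0$ otherwise. The leader is exposed whenever it succeeds, and $\bar f\le z$. Therefore
$$\mathsf A\Big[\sum_{\mathrm{useful}}\bar f(w)\Big]\le zn'+b(n_0+n'+n_2)+bn_1+4zn_2+o(1).$$
As $b\le z$, this is at most $b(n_0+n_1)+2zn'+5zn_2+o(1)$. Lemma 4(a) and (3) now give
$$J_H\ge J_0+v+\alpha_0n_0+\alpha_2n_2-2z\sqrt{2n_0n_2}-o(1),$$
where $\alpha_0=(\nu-v)\beta-b$ and $\alpha_2=(\nu-v)\gamma-5z$. It follows that
$$J^\pi\ge J_0+v\quad\text{whenever}\quad\alpha_0,\alpha_2\ge0\ \text{ and }\ \alpha_0\alpha_2\ge2z^2.\tag{9}$$

*Part 2: The choice of $x$.* Taking $x=0$ gives $J^\pi\ge J_0$. Put $K=16/\gamma$. If $Km\ge1$, there is nothing more to prove. Otherwise let
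$$q'=(1-Km)q,\qquad x=-m\ln(1-q').$$

The function $\rho$ is 1-Lipschitz and satisfies $\rho(w)\ge Tw-w^2/2$. Also $\mathbb E\min(W,x)=mq'$ and $\frac12\mathbb E\min(W,x)^2=\int_0^xse^{-s/m}ds\le m^2q'$. Therefore
$$z\le x,\qquad b\le\mathbb E(x-W)^+=m\Lambda(q'),\qquad(1-2m)mq'\le v\le m.$$
We also use, for $0<y<1$ and $u=-\ln(1-y)$,
$$\frac{y^2}{1-y}=4\sinh^2(u/2)\ge u^2.\tag{10}$$

Let $\sigma=\beta/2-m\Lambda(q')=m(\Lambda(q)-\Lambda(q'))$. The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(y)=y/(1-y)$. This gives two bounds:
$$\sigma\ge Km^2\Lambda(q)\ge8m\beta,\qquad\sigma\ge Km^2\frac{qq'}{1-q'}\ge Kx^2.$$
Since $\nu-v\ge\frac12-2m$, we get
$$\alpha_0\ge\sigma-2m\beta\ge\sigma/2\ge8x^2/\gamma.$$

Next, $1-q'\ge Km$ implies $x\le m\ln\frac1{Km}\le\frac1{eK}$, so $5z\le\gamma/8$. As $m\le1/16$, we get $\alpha_2\ge3\gamma/8-\gamma/8=\gamma/4$. Thus (9) applies, and
$$v\ge(1-2m)(1-Km)mq\ge(1-18m/\gamma)\,mq.\qquad∎$$

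## Appendix E: Proof of Proposition 2

If $\nu=0$, then $\Psi=0$ and $J_0=\sum_c\pi_cm_c$, so the claim follows from $h_i\ge w_i$. Suppose $\nu>0$ and put $\epsilon=\sqrt{2\nu\beta}$. Below, $o(1)$ vanishes as $H\to\infty$ and then $M\to\infty$, uniformly over policies.

*Part 1: The sources.* Sum Lemma 4(b) over the sources, using the function $a$ of each class. With (3), this gives
$$J_H\ge J_0+\Psi+\nu(\beta n_0+\gamma n_2)-\mathsf A\Big[\sum_{\mathrm{useful}}(\epsilon a(h)-hw)^+\Big]-O(\beta)-o(1).\tag{11}$$
The same lemma with $\epsilon=0$ gives, for centralized policies as well,
$$J_H\ge J_0+\nu(\beta n_0+\gamma n_2)-o(1).\tag{12}$$

*Part 2: The channel.* In slot $k$, write $h_i=h_i(t_k^-)$ and $a_i=a(h_i)$, and set
$$\zeta_i=\min(a_ip_i,\epsilon),\qquad f_{i,k}(w)=(a_i\zeta_i-h_iw)^+.$$
These are $\mathcal F_k$-measurable. Since $a_i^2\le m_ih_i$,
$$\langle f_{i,k}\rangle_i\le\frac1{m_i}\int_0^\infty f_{i,k}(w)\,dw\le\frac{\zeta_i^2}2.$$
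A common envelope is $\bar f(w)=\epsilon\sqrt{\gamma\nu}\,\mathbf 1\{w\le\epsilon\max_cL_c\}$. It has $\langle\bar f\rangle_i=O(\beta)$ and $\bar f(0)=O(\sqrt\beta)$.

We have $(\epsilon a_i-h_iw)^+\le f_{i,k}(w)+a_i(\epsilon-\zeta_i)$. The second term is paid with conditional probability at most $p_i$, and $p_ia_i(\epsilon-\zeta_i)=\zeta_i(\epsilon-\zeta_i)$. Apply Lemma 3 to the first term. Apart from the envelope terms, each slot then contributes at most
$$\sum_i\Big(\epsilon\zeta_i-\frac{\zeta_i^2}2\Big)=\epsilon\sum_i\zeta_i-\frac12\Big(\sum_i\zeta_i\Big)^2+\sum_{i<j}\zeta_i\zeta_j\le\frac{\epsilon^2}2+\gamma\nu P_2.$$
The last step uses $\zeta_i\le\sqrt{\gamma\nu}\,p_i$ and Lemma 2. Since $\epsilon^2/2=\nu\beta$ and $n_1\le1+o(1)$,
$$\mathsf A\Big[\sum_{\mathrm{useful}}(\epsilon a(h)-hw)^+\Big]\le\nu(\beta n_0+\gamma n_2)+O(\beta)+O(\sqrt\beta)\,n_2+o(1).\tag{13}$$

*Part 3: Conclusion.* If $\nu\gamma n_2\ge\Psi$, then (12) gives the claim. Otherwise $n_2=O(\sqrt\beta)$, and the claim follows from (11) and (13). ∎

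## Appendix F: Proof of Proposition 3

*Part 1: Discretization.* Lengthen the sleep times slightly, so that the utilization $u=\sum_c\pi_c(1+\omega_c)/\mu_c$ is below $1$. Round sleep times and gaps down to multiples of $\Delta$, and postpone each contention to the next frame boundary. As $\Delta\to0$, the quantities $\mu$, $\omega$, $\operatorname{Var}S$ and $\mathbb ED$ converge to their unrounded values. It therefore suffices to prove (4), with an extra term $\Delta$, for rounded plans with $u<1$.

Consider the ideal process in which a source resets its counter whenever it answers a poll or contends. The arrival windows that a source inspects are disjoint. The counters at frame boundaries are therefore independent Markov chains, with i.i.d. cycles whose lengths have exponential tails.

*Part 2: One frame.* Suppose the counters are independent and stationary. By the law of large numbers, the number $N$ of contenders of class $c$ satisfies
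$$N/M\to\chi=\Delta\pi_c\Pr(W_c>s_n)/\mu_c$$
in probability. A class with $n=\infty$ skips Step 2. For any other class, take $B=\lceil\chi M\sqrt{\gamma'/(2\beta)}\rceil$.

Let each contender draw its first slot and all its splitting choices in advance. Let $X_{ij}$ count the slots in which contenders $i$ and $j$ both transmit. Then $\Pr(X_{ij}>l)=1/(BQ^l)$ for $l\ge0$. The law of $X_{ij}$ given the choices of $i$ does not depend on those choices, so the $X_{ij}$ are pairwise independent.

Given $N$, the sum $\sum_{i<j}X_{ij}$ thus has mean $\binom N2\frac Q{(Q-1)B}$ and variance $O(M)$. This sum bounds the number of collisions, and each collision opens $Q$ new slots. In packet lengths, the wasted time is at most
$$\beta B+(\gamma+Q\beta)\sum_{i<j}X_{ij}.$$
Divided by $M$, this converges in probability to $\kappa\chi$.

By renewal reward and the law of large numbers, adding the successes and the idle polls gives a scaled duration of at most $u\Delta+o(1)$ in probability. Waiting for a slot boundary takes at most $1/M$. So the frame fits with probability tending to one.

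*Part 3: Decentralized operation.* Divide time into epochs of length $H+2$, where $H$ is a multiple of $\Delta$. In the first two time units of an epoch, every source transmits once, in index order. The counters are then drawn independently from their stationary laws using the common seed, and Algorithm 1 runs for time $H$. If a frame does not fit, all sources stay silent until the next epoch.

Label each source by the slot of its last success in this run of Algorithm 1, or by its index if it has had none. Because $\beta<1$, everyone can tell successes from idle slots. Because the classes contend separately, everyone knows the class of each success. All sources therefore know the class and counter of every label that has not reached the contention stage. Polls are assigned in label order, which needs no further communication.

*Part 4: Age.* An epoch has a fixed number of frames, so its probability of overflow tends to zero as $M\to\infty$. After the opening pass, a source's age is at most its value of $w$ at the start of the epoch plus the elapsed time. That value is stochastically at most $W$. Overflows therefore contribute $o(1)$ to the expected integral of the age.

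Without overflow, every ideal delivery takes place within time $\Delta$. After a source's first delivery in the run, its true age at time $t$ is at most $\Delta$ plus its ideal age at time $t-\Delta$.

An ideal cycle of length $I=T_0+S$ has area $I^2/2+ID'$. Here $D'$ is the packet age at the preceding delivery, which is independent of $I$. By renewal reward, the ideal average age is $\mathbb EI^2/(2\mu)+\mathbb ED$, the term in (4).

By the exponential tails, the time before the first delivery and the opening of the next epoch add an expected area that is bounded in $H$. Letting $M\to\infty$ and then $H\to\infty$ completes the proof. ∎

## Appendix G: Proof of the Upper Bound in Theorem 1

First let $\beta<1$. Put $x=-m\ln(1-q)$. By (1), $x=\beta/2+mq\le1$. Use the offsets $s_j=jx$ for all $j$. Each poll succeeds with probability $q$, so
$$\omega=\frac{\beta(1-q)}q,\qquad\mathbb ES=\frac xq,\qquad\mathbb ED=m-\frac{x(1-q)}q.$$
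By (10), $\operatorname{Var}S=x^2(1-q)/q^2\le m^2$.

Choose $\mu=1+\omega$. This is possible because $T_0=1-m-\beta+\beta/(2q)\ge0$ for $m\le\frac12$. Moreover,
$$\frac\omega2+\mathbb ED=m-\Big(x-\frac\beta2\Big)\frac{1-q}q=mq.$$
Proposition 3 gives the bound $\frac12+\frac{m^2}2+mq$.

Now let $\beta=1$. Round robin serves each source once per time unit, with a packet of mean age at most $m$. Its NAAoI is at most $\frac12+m+\frac1M$. Since $\Lambda(q)\ge1>\Lambda(0.7)$, we have $e^{-q}<\frac12$. Hence $1-q=e^{-q-\eta/2}\le m/2$, and so $m\le m^2/2+mq$.

Lemma 1 transfers both bounds to Bernoulli arrivals. ∎

## Appendix H: Proof of the Upper Bound in Theorem 2

If $\nu=0$, use no polls and $T_0=\kappa m_c$. The utilization is $\sum_c\pi_c/m_c\le1$. The term of class $c$ in (4) is $\frac{m_c}2\big(1+\kappa+\frac1{1+\kappa}\big)=m_c+O(\beta)$, as required.

Suppose now that $\nu>0$, and put $\epsilon=\sqrt{2\nu\beta}$.

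*Part 1: The offsets.* Fix a class and drop its subscript. With $T=g-m$, define
$$y_j=T+s_{j-1},\qquad x_j=\epsilon\sqrt{m/y_j},\qquad s_j=s_{j-1}+x_j.$$
Stop at the first $n\ge0$ with $m(T+s_n)\ge\gamma\nu$. Put $R=S-W$ and $Y=T+W$. Then $0\le D\le R\le\epsilon\sqrt{m/T}$.

Let $E_j$ be the event $s_{j-1}<W\le s_j$. Since $\Pr(E_j)\ge\Pr(W>s_j)\,x_j/m$,
$$\nu\beta\Pr(W>s_j)\le\tfrac\epsilon2\sqrt{my_j}\,\Pr(E_j).$$
The $y_j$ lie in $[T,\gamma\nu/m]$. The density of $W$ is constant on $E_j$ up to a factor $1+O(\epsilon)$. Hence
$$\mathbb E[YR\mid E_j]=\tfrac12y_jx_j+O(\beta)=\tfrac\epsilon2\sqrt{my_j}+O(\beta).$$

On $E_j$ we have $my_j\le\min(\gamma\nu,mY)$. On $\{W>s_n\}$ we have $R=0$ and $mY\ge\gamma\nu$, while $\nu\kappa=\epsilon\sqrt{\gamma\nu}+O(\beta)$. Summing over these events,
$$\nu\omega+\mathbb E[YR]\le\epsilon\,\mathbb E\sqrt{\min(\gamma\nu,mY)}+O(\beta).\tag{14}$$
In particular, $\omega=O(\sqrt\beta)$.

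*Part 2: The sleep times.* Let $\bar\omega=\sum_c\pi_c\omega_c/g_c$, and choose the sleep times so that $\mu_c=g_c(1+\bar\omega)$. They equal $g_c-m_c+O(\sqrt\beta)$, which is positive for small $\beta$. Since $\sum_c\pi_c/g_c=1$, the utilization is exactly $1$.

*Part 3: The age.* In each class, $\operatorname{Var}S=m^2+2\mathbb E[(W-m)R]+O(\beta)$. Using $g^2-m^2=2\nu$ and $Y=g+W-m$, we find
$$\frac\mu2+\frac{\operatorname{Var}S}{2\mu}+\mathbb ED\le\frac{g^2+m^2}{2g}+\frac{\nu\bar\omega+\mathbb E[YR]}g+O(\beta).$$
Average over the classes. The right side of (4) is then at most
$$J_0+\sum_c\frac{\pi_c}{g_c}\big(\nu\omega_c+\mathbb E[Y_cR_c]\big)+O(\beta).$$
By (14), this is at most $J_0+\Psi+O(\beta)$. Proposition 3 and Lemma 1 complete the proof. ∎
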